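# An accelerated quadratic–exponential penalty method with multiplier-optimal rates for smooth convex constrained minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex minimization under $m$ functional constraints when each oracle call reveals one uniformly drawn constraint. After $k$ calls, the method of Singh and Necoara has error $\tilde O(k^{-1/2})$ if its dual iterates are assumed bounded, and $\tilde O(k^{-1/4})$ otherwise. We give a method that needs no such assumption and no information about the optimal multiplier $\lambda^*$. With the problem constants normalized to one, its objective error after $\tilde O(mT)$ calls is

$$\tilde O\left(\frac1{mT^2}+\frac{\|\lambda^*\|_\infty}{T^2}+\min_{\lambda^*=w'+w''}\left\{\frac{\|w'\|_1}{T^3}+\frac{\|w''\|_2}{T}\right\}\right).$$

This can be $\tilde O(T^{-2})$ on problems where the accelerated bounds based on either the $\ell_1$ norm or the $\ell_2$ norm give only $T^{-1}$. We also prove that the dependence on $\lambda^*$ is optimal up to logarithms, for every multiplier profile with sufficiently many zero entries and among all randomized methods using this oracle. Both results extend to strongly convex objectives.

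**MSC:** 90C25, 90C06, 90C60.

## 1. Introduction

We consider the problem

$$F^*=\min_{x\in\mathcal Y\subseteq\mathbb R^n}F(x)\quad\text{subject to}\quad h_j(x)\le0,\quad j=1:m, \tag{1}$$

where $F$ and the $h_j$ are smooth and convex, $\mathcal Y$ is a known convex set, and $m$ is large. The question is how many evaluations of individual constraints are needed to solve (1). We call $m$ evaluations a *pass*. Throughout, $R$ bounds the diameter of $\mathcal Y$, $B_h$ bounds the constraint gradients, and $L_h$ is their Lipschitz constant.

*Motivation.* Scenario approximations of robust programs have very many constraints, which are far from equally important. A few may carry large multipliers, many more may carry small ones, and most carry none. A single norm of $\lambda^*$ describes such a profile poorly. We identify the function of $\lambda^*$ that governs the complexity.

*Related work.* Singh and Necoara [16] proposed SGDPA, a perturbed augmented Lagrangian method with uniform constraint sampling. Assuming bounded dual iterates, they obtain the rates $\tilde O(k^{-1/2})$ for convex and $\tilde O(k^{-1})$ for strongly convex objectives. With the dual bound that they prove, the rates become $\tilde O(k^{-1/4})$ and $\tilde O(k^{-1/2})$. The first pair of rates is also attained by Xu [19] and, for linear constraints, by Fercoq et al. [5].

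Faster rates are available once several passes are allowed. The table gives the error after $T$ passes, omitting logarithms and terms due to $F$. The last two rows result from applying the cited methods to penalized forms of (1).

| Approach | Error |
|---|---|
| Acceleration with all constraints linearized [13, 20] | $\Vert\lambda^*\Vert_1L_hR^2/T^2$ |
| Quadratic penalty with accelerated variance reduction [1] | $\Vert\lambda^*\Vert_2B_hR/T$, plus a curvature term |
| Softmax with ball acceleration and nonuniform sampling [4] | $\Vert\lambda^*\Vert_1\big(L_hR^2/T^3+B_hR/\sqrt{mT}\big)$ |

Stochastic penalty methods are studied further in [10, 11]. Recent work treats finite-sum constraints [6] and maxima with many nearly active components [7]. For minimizing a maximum, the lower bound of Carmon et al. [3] shows that $T^{-3}$ cannot be improved in the worst case. It uses a chain with one function per link, and does not determine the complexity when the multiplier is spread over many more than $T$ constraints.

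*Contributions.* For $w\in\mathbb R^m_+$ define

$$E_T(w)=\frac{L_hR^2}{T^2}\|w\|_\infty+\min_{\substack{w=w'+w''\\ w',w''\ge0}}\left\{\frac{L_hR^2}{T^3}\|w'\|_1+\frac{B_hR}{T}\|w''\|_2\right\}. \tag{2}$$

(i) We give a method that samples as SGDPA does and has objective error $\tilde O(E_T(\lambda^*))$, plus a term due to the smoothness of $F$, after $\tilde O(mT)$ calls (Theorem 1). It assumes nothing about dual iterates, and it is told neither $\lambda^*$ nor the best splitting in (2).

The splittings $w'=0$ and $w''=0$ recover the leading terms in the last two rows of the table. Intermediate splittings can be polynomially better than both. For example, let $L_h=B_h=R=1$, $\lambda_j^*=j^{-3/4}$ and $m\ge T^8$. Every entry of the table is then at least $1/T$. Placing the first $T^4$ coordinates in $w'$ gives $E_T(\lambda^*)\le7/T^2$.

(ii) We prove a matching lower bound for each profile $w$ with $\tilde O(m/T^3)$ nonzero entries (Theorem 3). It holds for all randomized methods that use the uniform oracle. In particular, when $\|\lambda^*\|_q\le1$ with $1\le q\le2$ and $m$ is large, the optimal rate is $\tilde\Theta(T^{-\min\{2,\,4/q-1\}})$.

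(iii) The same functional determines the complexity for strongly convex objectives (Theorems 2 and 3).

These results count oracle calls. Like the methods in the first row of the table, ours stores $m$ linearizations and solves convex subproblems built from them, so its steps need more arithmetic than those of SGDPA.

*Content.* Section 2 states the assumptions. Sections 3 and 4 present the penalty and the method. Section 5 proves the rates, and Section 6 proves the lower bounds.

## 2. Notations and assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(y,r)$ for a closed ball, $h=(h_1,\dots,h_m)$, and $(\cdot)_+$ for the entrywise positive part. The symbol $\tilde O$ hides powers of logarithms of the parameters. Put

$$D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle,\qquad K(u,u')=\sum_j\Big(u_j\ln\frac{u_j}{u'_j}-u_j+u'_j\Big).$$

**Assumption 1.** There is a KKT pair $(x^*,\lambda^*)$. That is, $x^*$ is feasible, $\lambda^*\ge0$, $\langle\lambda^*,h(x^*)\rangle=0$, and $x^*$ minimizes $F+\langle\lambda^*,h\rangle$ over $\mathcal Y$.

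The multiplier in [16], with zero perturbation, is $m$ times ours.

**Assumption 2.** The functions $F$ and $h_j$ are convex on $\mathbb R^n$, and their gradients are Lipschitz with constants $L_f>0$ and $L_h>0$. The set $\mathcal Y$ is convex and compact, with diameter at most $R$. On $\mathcal Y$ we have $\|\nabla F\|\le B_F$ and $\|\nabla h_j\|\le B_h$, where $B_F,B_h>0$.

This is slightly stronger than the setting of [16], which requires smoothness only on $\mathcal Y$ and bounded constraint values in place of compactness.

Let $\mu\ge0$ be a strong convexity constant of $F$. Assumption 1 gives

$$F(x)-F^*+\langle\lambda^*,h(x)\rangle\ge\frac\mu2\|x-x^*\|^2\qquad\forall x\in\mathcal Y. \tag{3}$$

A convex function $g$ on $\mathbb R^n$ with $L$-Lipschitz gradient satisfies [13, Theorem 2.1.5]

$$\frac1{2L}\|\nabla g(x)-\nabla g(y)\|^2\le D_g(x,y)\le\frac L2\|x-y\|^2. \tag{4}$$

**Definition 1.** In a call to the *uniform oracle*, the method submits $x\in\mathcal Y$. An index $j$ is then drawn uniformly and independently, and the method receives $j$, $h_j(x)$, $\nabla h_j(x)$, $F(x)$ and $\nabla F(x)$. With the *weighted oracle*, the method also chooses the distribution of $j$.

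An iteration of SGDPA makes two uniform calls. We use the solution concept of [16].

**Definition 2.** A random $x\in\mathcal Y$ is a *stochastic $\varepsilon$-solution* if both $\mathbb E|F(x)-F^*|$ and $\mathbb E\big[\frac1m\sum_j(h_j(x))_+\big]$ are at most $\varepsilon$.

Our main concern is the uniform oracle. The proofs in Sections 3–5 also cover the weighted oracle, for which $E_T$ is to be replaced by

$$E_T^{\rm wt}(w)=\min_{\substack{w=w'+w''\\ w',w''\ge0}}\left\{\frac{L_hR^2}{T^2}\max\Big(\frac{\|w'\|_1}m,\|w''\|_\infty\Big)+\frac{L_hR^2}{T^3}\|w'\|_1+\frac{B_hR}T\|w''\|\right\}\le E_T(w).$$

Both functionals are monotone and positively homogeneous. Finally, set $c_m=1+2\ln m$.

## 3. Quadratic–exponential penalty and its properties

Fix an integer $T\ge1$ and a trial accuracy $\zeta\ge\zeta_0:=L_fR^2/(mT^2)$. Define

$$\sigma=\frac{\zeta T^2}{R^2},\qquad b=\frac\sigma{L_h},\qquad\rho=\frac\sigma{B_h^2},\qquad r=\frac R{T^{3/2}},\qquad\eta=L_hr^2. \tag{5}$$

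Then $L_f\le m\sigma$ and $b\eta=\sigma r^2=\zeta/T$. Let $U=[0,b]^m$ for the uniform oracle, and $U=\{u\ge0:\|u\|_1\le mb\}$ for the weighted oracle. With $\bar u=(b/m)\mathbf 1$, put

$$\varphi(a)=\max_{0\le s\le b}\Big\{sa-\frac{s^2}{2\rho}\Big\},\qquad f_j=\frac Fm+\varphi\circ h_j,\qquad f=\sum_jf_j,$$

$$\Phi(x)=f(x)+\max_{u\in U}\{\langle u,h(x)\rangle-\eta K(u,\bar u)\}. \tag{6}$$

Each constraint thus receives a capped quadratic penalty and a capped exponential penalty. Both are classical [12, 17]. Adding them allows the multiplier to be divided between them in the best way.

**Lemma 1.** The function $\Phi$ is convex, is $(B_F+2mbB_h)$-Lipschitz on $\mathcal Y$, and satisfies $\Phi(x^*)\le F^*$. If $w\ge0$ and $c_mE_T(w)\le\zeta$, then

$$F(x)+\langle w,(h(x))_+\rangle\le\Phi(x)+3\zeta\qquad\forall x\in\mathcal Y.$$

*Proof.* The function $\Phi-F$ is a maximum of functions $\langle u,h\rangle-c$ with $u\ge0$, $\|u\|_1\le2mb$ and $c\ge0$. This gives the first three claims.

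For the last claim, take an optimal splitting $w=w'+w''$. In both parts, set to zero the coordinates where $h_j(x)\le0$. The hypothesis implies $w'\in U$ and $w''\in[0,b]^m$, so

$$\Phi(x)\ge F(x)+\langle w,(h(x))_+\rangle-\frac{\|w''\|^2}{2\rho}-\eta K(w',\bar u).$$

Here $\|w''\|^2/(2\rho)=(B_hR\|w''\|/T)^2/(2\zeta)\le\zeta/2$. Since $w'_j/\bar u_j\le m^2$, we also have $\eta K(w',\bar u)\le2\eta\|w'\|_1\ln m+\eta b\le2\zeta$. ∎

**Lemma 2.** For $x,y\in\mathcal Y$,

$$\|\nabla f_j(x)-\nabla f_j(y)\|^2\le6\sigma D_{f_j}(x,y),\qquad D_{f_j}(x,y)\le\tfrac32\sigma\|x-y\|^2.$$

*Proof.* Write $a=h_j(x)$ and $a'=h_j(y)$. Then

$$D_{f_j}(x,y)=\tfrac1mD_F(x,y)+D_\varphi(a,a')+\varphi'(a')D_{h_j}(x,y),$$

$$\nabla f_j(x)-\nabla f_j(y)=\tfrac1m(\nabla F(x)-\nabla F(y))+(\varphi'(a)-\varphi'(a'))\nabla h_j(x)+\varphi'(a')(\nabla h_j(x)-\nabla h_j(y)).$$

The derivative $\varphi'$ is $\rho$-Lipschitz with values in $[0,b]$. By (4) and (5), the squared norm of each term in the second identity is at most $2\sigma$ times the corresponding term in the first. Each term in the first identity is at most $\frac\sigma2\|x-y\|^2$. Both claims follow. ∎

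## 4. Accelerated quadratic–exponential penalty method

Fix a failure probability $\delta\in(0,1/2]$ and set

$$\Theta=mT^2\Big(2+\frac{B_F}{L_fR}+\frac{2B_h}{L_hR}\Big),\quad I=\lceil\log_2\Theta\rceil,\quad n_1=6TI(I+1),\quad S=\Big\lceil\log_2\frac{128\,n_1m^2\Theta^2}\delta\Big\rceil.$$

By Lemma 1, $\Phi$ is $(\Theta\zeta/R)$-Lipschitz on $\mathcal Y$ for every $\zeta\ge\zeta_0$.

A *sweep* at $x$ consists of $\lceil m\ln(6mn_1S/\delta)\rceil$ uniform calls at $x$. With probability at least $1-\delta/(6n_1S)$, it returns every constraint. If a sweep misses one, the method stops and outputs its current point.

The inner routine minimizes $\Phi+\frac{\sigma'}2\|\cdot-y\|^2$ over a compact convex set $X$, where $y\in X\subseteq\mathcal Y\cap\mathbb B(y,r)$ and $\sigma'\ge\sigma$. It is a variance-reduced forward–backward scheme in the style of [9, 15]. The linear parts of the constraints are handled exactly, and only the remainders are sampled.

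**Algorithm 1: Local$(X,y,\sigma')$.**

Set $x_0=\tilde x=y$, $u_0=b\mathbf1$, $M=2400m$ and $\alpha=1/M$. Repeat the following epoch $S$ times, then return $x_0$.

1. Sweep at $\tilde x$. Let $J$ be the Jacobian of $h$ at $\tilde x$. Put $\tilde h(x)=h(\tilde x)+J(x-\tilde x)$ and $q=h-\tilde h$.

2. For $t=0,\dots,M-1$, call the oracle at $x_t$. It returns an index $j$ with probability $p_j=1/m$, or $p_j=(b+u_{t,j})/(mb+\|u_t\|_1)$ in the weighted case. With $e_j$ the $j$th unit vector, form
$$g_t=\nabla f(\tilde x)+\frac{\nabla f_j(x_t)-\nabla f_j(\tilde x)+u_{t,j}\nabla q_j(x_t)}{p_j},\qquad\hat q_t=\frac{q_j(x_t)}{p_j}e_j.$$
Let $(x_{t+1},u_{t+1})$ be the saddle point on $X\times U$ of
$$\langle g_t,x\rangle+\frac{\sigma'}2\|x-y\|^2+\langle u,\tilde h(x)+\hat q_t\rangle-\eta K(u,\bar u)+\frac1\alpha\Big(\frac\sigma2\|x-x_t\|^2-\eta K(u,u_t)\Big). \tag{7}$$

3. Set $\tilde x\leftarrow\frac1M\sum_{t<M}x_t$ and $(x_0,u_0)\leftarrow(x_M,u_M)$.

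Solving (7) requires no oracle call.

The outer routine is a form of ball acceleration [2, 3]. The radius $r=\sqrt{\eta/L_h}$ and the use of a shrunken copy of $\mathcal Y$ follow [4]. We replace the search for a regularization parameter by an acceptance test, as in bundle methods. The stopping test uses

$$\operatorname{viol}(x)=\max\{\langle w,(h(x))_+\rangle:\ w\ge0,\ E_T(w)\le1\},$$

which can be computed from $h(x)$.

**Algorithm 2: Accelerated Quadratic–Exponential Penalty (AQEP).**

Choose $x\in\mathcal Y$ and sweep at $x$. For $\zeta=\zeta_0,2\zeta_0,\dots,2^I\zeta_0$, define $\Phi$ by (5)–(6) and do the following.

1. For each stage $\Delta=2^I\zeta,\dots,4\zeta,2\zeta$, set $z=x$ and repeat $6T$ times:
   - Put $\mathcal Y'=(1-\frac1T)x+\frac1T\mathcal Y$ and $y=(1-\frac1T)x+\frac1Tz$.
   - Compute $x^+=\mathrm{Local}\big(\mathcal Y'\cap\mathbb B(y,r),\,y,\,\Delta T^2/(2R^2)\big)$ and sweep at $x^+$.
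   - If $\Phi(x^+)\le\Phi(x)-\Delta/(8T)$, set $x\leftarrow x^+$ (a *serious step*). Otherwise set $z\leftarrow z+T(x^+-y)$ (a *null step*).

2. If $\operatorname{viol}(x)\le8c_m$, stop.

The output is the final point $\hat x=x$. Since $x^+\in\mathcal Y'$, both $x$ and $z$ remain in $\mathcal Y$.

## 5. Convergence analysis of AQEP

We first show that Algorithm 1 halves a potential function in each epoch, however large the Jacobian $J$ is.

**Lemma 3.** Let $x^\circ$ minimize $\Phi+\frac{\sigma'}2\|\cdot-y\|^2$ over $X$. When run with complete sweeps, Algorithm 1 returns a point $x^+$ with

$$\mathbb E\|x^+-x^\circ\|^2\le4m^22^{-S}r^2.$$

*Proof.* Measure $x$ in units of $r$, $u$ in units of $b$, $h$ in units of $\eta$, and objective values in units of $b\eta=\sigma r^2$. We may then assume $r=b=\eta=\sigma=L_h=1$ and $\sigma'\ge1$. For both oracles,

$$1/p_j\le2m,\qquad u_{t,j}/p_j\le2m,\qquad\|u\|_1\le m\quad\forall u\in U. \tag{8}$$

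Let $(x^\circ,u^\circ)$ be the saddle point on $X\times U$ of

$$f(x)+\tfrac{\sigma'}2\|x-y\|^2+\langle u,h(x)\rangle-K(u,\bar u).$$

The vectors $u^\circ$ and $u_t$ are positive, because the entropy has infinite slope at zero. Within one epoch, define

$$V_t=\tfrac12\|x_t-x^\circ\|^2+K(u^\circ,u_t),\qquad\Gamma(x)=D_f(x,x^\circ)+\sum_ju_j^\circ D_{h_j}(x,x^\circ),$$

$$Z_t=V_t+\Gamma(x_t)+\Gamma(\tilde x),\qquad g^\circ=\nabla f(x^\circ)+\sum_ju^\circ_j\nabla q_j(x^\circ),\qquad q^\circ=q(x^\circ).$$

The function $\Gamma$ is convex and nonnegative.

*Step 1: one iteration.* Add the variational inequality for (7), tested at $(x^\circ,u^\circ)$, to the one for $(x^\circ,u^\circ)$, tested at $(x_{t+1},u_{t+1})$. The terms containing $J$ cancel. The two regularizers contribute

$$\sigma'\|x_{t+1}-x^\circ\|^2+K(u_{t+1},u^\circ)+K(u^\circ,u_{t+1})\ge V_{t+1}.$$

The three-point identities for the proximal terms then give

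$$\begin{aligned}(1+\alpha)V_{t+1}\le{}&V_t-\tfrac12\|x_{t+1}-x_t\|^2-K(u_{t+1},u_t)\\&-\alpha\langle g_t-g^\circ,x_{t+1}-x^\circ\rangle+\alpha\langle\hat q_t-q^\circ,u_{t+1}-u^\circ\rangle.\end{aligned}$$

On $X$ we have $0\le q_j\le2$, so every entry of $a=\alpha(\hat q_t-q^\circ)$ is at most $4m\alpha\le1$. By Fenchel's inequality,

$$\langle a,u_{t+1}-u_t\rangle-K(u_{t+1},u_t)\le\sum_ju_{t,j}(e^{a_j}-1-a_j)\le\sum_ju_{t,j}a_j^2.$$

Applying Young's inequality to the primal increment, we obtain

$$\begin{aligned}(1+\alpha)V_{t+1}\le{}&V_t-\alpha\big[\langle g_t-g^\circ,x_t-x^\circ\rangle-\langle\hat q_t-q^\circ,u_t-u^\circ\rangle\big]\\&+\frac{\alpha^2}2\|g_t-g^\circ\|^2+\alpha^2\sum_ju_{t,j}(\hat q_t-q^\circ)_j^2.\end{aligned} \tag{9}$$

Let $\mathbb E_t$ denote expectation over the index drawn at step $t$. Since $D_{q_j}=D_{h_j}$, the expectation of the bracket equals

$$\langle\nabla f(x_t)-\nabla f(x^\circ),x_t-x^\circ\rangle+\sum_j\big[u_{t,j}D_{h_j}(x^\circ,x_t)+u_j^\circ D_{h_j}(x_t,x^\circ)\big]\ge\Gamma(x_t). \tag{10}$$

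*Step 2: second moments.* Put $\chi_j=\max\{\|\nabla q_j(x_t)\|,\|\nabla q_j(x^\circ)\|\}$, so that $\chi_j\le2$. Convexity and $q_j(\tilde x)=0$ show that $q_j(x_t)$ and $q_j(x^\circ)$ are at most $2\chi_j$. By (4),

$$\chi_j^2\le4D_{h_j}(x_t,x^\circ)+4D_{h_j}(\tilde x,x^\circ).$$

Moreover, $u_{t,j}\le2u_j^\circ+2(\sqrt{u_{t,j}}-\sqrt{u_j^\circ})^2$ and $\sum_j(\sqrt{u_{t,j}}-\sqrt{u_j^\circ})^2\le K(u^\circ,u_t)$. Hence

$$\sum_ju_j^\circ\chi_j^2\le4\big(\Gamma(x_t)+\Gamma(\tilde x)\big),\qquad\sum_ju_{t,j}\chi_j^2\le8Z_t. \tag{11}$$

The vector $g_t-g^\circ$ is the sum of

$$\frac{\nabla f_j(x_t)-\nabla f_j(\tilde x)}{p_j},\qquad\nabla f(\tilde x)-\nabla f(x^\circ),\qquad\frac{u_{t,j}\nabla q_j(x_t)}{p_j},\qquad-\sum_iu_i^\circ\nabla q_i(x^\circ).$$

By Lemma 2, (8), (11) and Cauchy–Schwarz, their second moments are at most $24mZ_t$, $6mZ_t$, $16mZ_t$ and $4mZ_t$. Thus $\mathbb E_t\|g_t-g^\circ\|^2\le200mZ_t$. Similarly,

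$$\mathbb E_t\sum_ju_{t,j}(\hat q_t-q^\circ)_j^2\le2\sum_ju_{t,j}\Big(\frac{q_j(x_t)^2}{p_j}+q_j(x^\circ)^2\Big)\le32(4m+2)Z_t\le192mZ_t.$$

Since $292m\alpha\le1/8$, relations (9) and (10) yield

$$(1+\alpha)\mathbb E_tV_{t+1}\le\Big(1+\frac\alpha8\Big)V_t-\frac{7\alpha}8\Gamma(x_t)+\frac\alpha8\Gamma(\tilde x). \tag{12}$$

*Step 3: one epoch.* Let $\omega=(1+\alpha/8)/(1+\alpha)$. Then $\omega^M\le\exp(-7/(8(1+\alpha)))\le1/2$. For $0\le t<M$, the weights $\omega^{M-1-t}/(1+\alpha)$ lie in $[1/e,1]$. Unroll (12), and use $7/(8e)\ge1/4$ and the convexity of $\Gamma$:

$$\mathbb E\Big[V_M+\tfrac14\Gamma\Big(\tfrac1M\sum_{t<M}x_t\Big)\Big]\le\tfrac12\Big[V_0+\tfrac14\Gamma(\tilde x)\Big].$$

At the start of the first epoch, $V_0\le\frac12+m\ln m+m$, and $\Gamma(y)\le2m$ by Lemma 2 and (4). The initial potential is therefore at most $2m^2$. Iterating over $S$ epochs proves the lemma. ∎

Next we show that each stage halves the gap in $\Phi$.

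**Lemma 4.** Suppose that a stage begins with $\Phi(x)-\Phi(x^*)\le\Delta$, and that each call of Algorithm 1 in the stage satisfies $\|x^+-x^\circ\|\le r/(4\Theta)$. Then the stage ends with $\Phi(x)-\Phi(x^*)\le\Delta/2$.

*Proof.* Suppose not. Since $\Phi(x)$ never increases, the gap exceeds $\Delta/2$ throughout the stage. There are therefore fewer than $4T$ serious steps.

Consider a null step, and put $\bar x=(1-\frac1T)x+\frac1Tx^*\in\mathcal Y'$. By convexity, $\Phi(\bar x)\le\Phi(x)-\Delta/(2T)$. The Lipschitz bound gives $|\Phi(x^+)-\Phi(x^\circ)|\le\zeta/(4T^{3/2})\le\Delta/(8T)$. Since the acceptance test failed,

$$\Phi(x^\circ)-\Phi(\bar x)\ge\frac\Delta{4T}.$$

The center $y\in\mathcal Y'$ is a Slater point for the ball constraint. Hence $x^\circ$ minimizes $\Phi+\frac{\sigma''}2\|\cdot-y\|^2$ over $\mathcal Y'$ for some $\sigma''\ge\sigma'$, and either $\sigma''=\sigma'$ or $\|x^\circ-y\|=r$. Strong convexity gives

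$$\|x^\circ-\bar x\|^2\le\|y-\bar x\|^2-\|x^\circ-y\|^2-\frac\Delta{2T\sigma''}\le\|y-\bar x\|^2-r^2.$$

The last inequality holds in both cases, because $\Delta/(2T\sigma')=r^2$.

The diameter of $\mathcal Y'$ is at most $r\sqrt T$, and $\Theta\ge\sqrt T$. Replacing $x^\circ$ by $x^+$ therefore increases the left side by at most $r^2/2$. Multiplying by $T^2$, we see that the null step reduces $\|z-x^*\|^2$ by at least $R^2/(2T)$.

Serious steps leave $z$ unchanged, so there are at most $2T$ null steps. The stage would then have fewer than $6T$ steps, a contradiction. ∎

### 5.1. Convergence rates when the objective is convex

**Theorem 1.** Let Assumptions 1 and 2 hold. AQEP makes $O(mT\log^4(\Theta/\delta))$ oracle calls. With probability at least $1-\delta$, its output satisfies

$$|F(\hat x)-F^*|\le16c_mE_T(\lambda^*)+\frac{4L_fR^2}{mT^2}, \tag{13}$$

$$\langle w,(h(\hat x))_+\rangle\le8c_mE_T(w)\qquad\text{for all }w\ge0. \tag{14}$$

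*Proof.* There are at most $n_1$ calls of Algorithm 1 and at most $3n_1S$ sweeps. This gives the bound on oracle calls.

The probability that some sweep is incomplete is at most $\delta/2$. Until that happens, the method coincides with a version that is given complete sweeps. For that version, Lemma 3 and Markov's inequality show that all calls have the accuracy required in Lemma 4, except with probability $64n_1m^2\Theta^22^{-S}\le\delta/2$. Assume that neither failure occurs.

For each $\zeta$, the initial gap in $\Phi$ is at most $\Theta\zeta\le2^I\zeta$. By Lemma 4, the last stage ends with $\Phi(x)\le\Phi(x^*)+\zeta\le F^*+\zeta$. Maximizing over $w$ in Lemma 1 gives

$$F(x)-F^*+\frac\zeta{c_m}\operatorname{viol}(x)\le4\zeta. \tag{15}$$

We have $F(x)-F^*\ge-B_FR$ and $2^I\zeta_0\ge B_FR$. Hence the stopping test succeeds by the last value of $\zeta$, which proves (14).

By (3), $F(x)-F^*\ge-E_T(\lambda^*)\operatorname{viol}(x)$. Together with (15), this shows that the test succeeds whenever $\zeta\ge2c_mE_T(\lambda^*)$. The method therefore stops with $\zeta\le\max\{\zeta_0,4c_mE_T(\lambda^*)\}$. At that point,

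$$-8c_mE_T(\lambda^*)\le F(\hat x)-F^*\le4\zeta,$$

and (13) follows. ∎

**Corollary 1.** On the event of Theorem 1, $\max_jh_j(\hat x)\le16c_mL_hR^2/T^2$. Moreover, let $w=\lambda^*+\frac1m\mathbf1$, and let $w=w'+w''$ be any nonnegative splitting. AQEP finds a stochastic $\varepsilon$-solution in $\tilde O(mT)$ calls, where

$$T=\tilde O\left(1+\sqrt{\frac{L_fR^2}{m\varepsilon}}+\sqrt{\frac{\|w\|_\infty L_hR^2}\varepsilon}+\Big(\frac{\|w'\|_1L_hR^2}\varepsilon\Big)^{1/3}+\frac{\|w''\|B_hR}\varepsilon\right).$$

*Proof.* For the first claim, apply (14) to the unit vectors. For the second, use (13), apply (14) to $\frac1m\mathbf1$, and choose $T$ so that both bounds are at most $\varepsilon/2$. On the failure event, the two errors are at most $B_FR$ and $B_hR$. It therefore suffices to take $\delta\le\varepsilon/(2(B_F+B_h)R)$. ∎

### 5.2. Convergence rates when the objective is strongly convex

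Write $E_T(w;R')$ for (2) with $R'$ in place of $R$.

**Theorem 2.** Let Assumptions 1 and 2 hold, with $\mu>0$ and $0<\varepsilon\le\mu R^2/32$. Put $R_\varepsilon=\sqrt{32\varepsilon/\mu}$ and $w=\lambda^*+\frac1m\mathbf1$. Suppose that

$$24c_mE_T(w;R_\varepsilon)+\frac{4L_fR_\varepsilon^2}{mT^2}\le\varepsilon. \tag{16}$$

Then a restarted form of AQEP finds a stochastic $2\varepsilon$-solution in $\tilde O(mT)$ calls. For any nonnegative splitting $w=w'+w''$, condition (16) holds for some

$$T=\tilde O\left(1+\sqrt{\frac{L_f}{m\mu}}+\sqrt{\frac{\|w\|_\infty L_h}\mu}+\Big(\frac{\|w'\|_1L_h}\mu\Big)^{1/3}+\frac{\|w''\|B_h}{\sqrt{\mu\varepsilon}}\right).$$

*Proof.* Let $\mathcal E(R')$ be the left side of (16) with $R'$ in place of $R_\varepsilon$. The ratio $\mathcal E(R')/R'^2$ is nonincreasing, so $\mathcal E(R')\le\mu R'^2/32$ for all $R'\ge R_\varepsilon$.

Use the diameter bounds $R'=2^iR_\varepsilon$ for $i=\lceil\log_2(R/R_\varepsilon)\rceil,\dots,0$, starting from the set $\mathcal Y$. Suppose that the current set contains $x^*$ and has diameter at most $R'$. Then $(x^*,\lambda^*)$ is still a KKT pair on this set. If the run succeeds, (3), (13) and (14) give

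$$\frac\mu2\|\hat x-x^*\|^2\le\mathcal E(R')\le\frac{\mu R'^2}{32}.$$

Thus $\mathcal Y\cap\mathbb B(\hat x,R'/4)$ contains $x^*$ and has diameter at most $R'/2$. We use it as the next set.

In the last run, (13) and (14) bound both errors by $\varepsilon$. Choose the failure probabilities so that their sum is at most $\varepsilon/((B_F+B_h)R)$. The formula for $T$ follows by solving (16) term by term. ∎

## 6. Lower complexity bounds

This section concerns the uniform oracle. Put $\ell=\lceil\log_2(16m)\rceil$. For a nonincreasing vector $w\ge0$, we say that a multiplier *has profile at most $w$* if its nonincreasing rearrangement is entrywise at most $w$.

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Suppose that $L_hR\le B_hT$. Let $w\ne0$ be a nonincreasing vector in $\mathbb R_+^m$ with at most $m/(CT^3\ell^3)$ nonzero entries, and let

$$0<\gamma\le c\,E_T(w)/\ell^6,\qquad0\le\mu\le\gamma/R^2.$$

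For every randomized method making at most $mT$ calls, there is an instance of (1) on which

$$\mathbb E|F(\hat x)-F^*|\ge\gamma/10.$$

The instance satisfies Assumptions 1 and 2 with the constants $R,L_h,B_h$, and has a multiplier with profile at most $w$. The set $\mathcal Y$ is a product of simplices, and $F$ is a linear function plus $\frac\mu2\|\cdot\|^2$. Both may be disclosed to the method in advance.

We use two random instances. Both are chains whose links are flat near zero, a device from [3, 18]. For $\theta>0$, define

$$\psi(a)=\begin{cases}0,&a\le\theta,\\ (a-\theta)^2/(2\theta),&\theta\le a\le2\theta,\\ a-3\theta/2,&a\ge2\theta.\end{cases}$$

This function is convex and satisfies $\psi(a)\ge a-3\theta/2$. Its derivative lies in $[0,1]$ and is $1/\theta$-Lipschitz.

Both instances have levels $t=0,\dots,H$. Each level has $N=2^{\ell_0}$ nodes, indexed by words $v\in\{\pm1\}^{\ell_0}$. For $t\ge1$ there are variables $x_{t,v}\ge0$ with $\sum_vx_{t,v}\le1$. At level $0$ we fix a word $v_0$ and use the constants $x_{0,v}=\mathbf 1\{v=v_0\}$. The decision vector $z$ contains the $x_{t,v}$, $t\ge1$, multiplied by $R_1=R/(2\sqrt H)$. The objective is

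$$F=\gamma\sum_{v\text{ ending in }+1}x_{H,v}+\frac\mu2\|z\|^2. \tag{17}$$

In each case we exhibit a measure-preserving involution of the random data that changes $F^*$ by at least $\gamma/4$. It preserves an event of probability at least $7/8$, and it preserves the output on that event. The triangle inequality then gives an expected error of at least $7\gamma/64\ge\gamma/10$. By averaging, some fixed instance has this error.

### 6.1. One active constraint

**Lemma 5.** There is an absolute constant $c_1>0$ such that the conclusion of Theorem 3 holds whenever $L_hR\le B_hT$, $\gamma\le c_1w_1L_hR^2/T^2$ and $\mu\le\gamma/R^2$.

*Proof.* Take $H=16T+1$, $\theta=1/(4H)$ and $\kappa=L_hR^2/(64H^2)$. Let $N$ be the least power of two with $N\ge64H^3$. Draw $v_1,\dots,v_H$ independently and uniformly, and set

$$h_1=\kappa\Big[\sum_{t=1}^H\psi(x_{t-1,v_{t-1}}-x_{t,v_t})-\frac18\Big],\qquad h_j\equiv-1\quad(j>1).$$

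As a function of $z$, $h_1$ has smoothness constant at most $4\kappa/(\theta R_1^2)=L_h$. Its gradient has norm at most $\kappa\sqrt H/R_1\le B_h$. Also $\|z\|\le R/2$ on $\mathcal Y$.

The point with $x_{t,v_t}=1$ for all $t$ has $h_1=-\kappa/8$ and $F\le2\gamma$. Since $F\ge0$ on $\mathcal Y$, Slater's condition gives a multiplier $\lambda_1^*\le16\gamma/\kappa$. This is at most $w_1$ if $c_1$ is small.

If $v_H$ ends in $-1$, the same point shows that $F^*\le\gamma/8$. On the other hand, every feasible point satisfies $1-x_{H,v_H}-3/8\le1/8$. Thus $F^*\ge\gamma/2$ if $v_H$ ends in $+1$.

Simulate the method by answering the $i$th call that draws index $1$ with only the terms $t\le i$ of $h_1$. The point submitted in that call is independent of $v_i,\dots,v_H$. For each $t\ge i$, it has $x_{t,v_t}>\theta$ with probability at most $1/(\theta N)$.

By Markov's inequality and a union bound, the following event has probability at least $7/8$: index $1$ is drawn at most $H-1$ times, and the $i$th such call has $x_{t,v_t}\le\theta$ for all $i\le t<H$. On this event the simulation is exact. Neither the event nor the output on it depends on $v_H$. Flipping the last sign of $v_H$ is the required involution. ∎

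### 6.2. Many active constraints

To spread the multiplier, we need many parallel copies of each link. Identical copies would reveal the link as soon as one was sampled. We therefore encode the direction of each link as a product of $\ell$ signs, independently in every copy. This is the standard parity form of secret sharing.

We first need a pointer-chasing estimate in the spirit of [14]. Give each node $(t,v)$ with $t<H$ an independent uniform bit $\beta_{t,v}\in\{\pm1\}$. Let $v\cdot a$ be the word obtained by deleting the first sign of $v$ and appending $a$. The bits define a path by $v_{t+1}=v_t\cdot\beta_{t,v_t}$.

**Lemma 6.** Suppose that a procedure reads bits in at most $(H-1)/\ell_0$ rounds, choosing each round's set from the earlier answers. Suppose also that it reads at most $Q$ bits of each level in total. Then it reads $\beta_{H-1,v_{H-1}}$ with probability at most $HQ/N$.

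*Proof.* Fix the procedure's own randomness. Let $\tau_t$ be the first round in which $\beta_{t,v_t}$ is read, or $\infty$ if there is none. For $t+\ell_0<H$, let $A_t$ be the event that $\tau_{t+\ell_0}$ is finite and at most $\min\{\tau_t,\dots,\tau_{t+\ell_0-1}\}$.

Generate $\beta$ from a uniform table $\beta'$ as follows. Follow the path to level $t$, and overwrite the next $\ell_0$ bits along the path, one after another, with fresh bits. The resulting table is uniform, and $v_{t+\ell_0}$ is uniform and independent of $\beta'$.

The runs on $\beta$ and $\beta'$ request the same bits up to and including the first round that requests an overwritten bit. Thus $A_t$ implies that the run on $\beta'$ reads node $(t+\ell_0,v_{t+\ell_0})$. Hence $\mathbb P(A_t)\le Q/N$.

If no $A_t$ occurs, induction gives $\tau_t\ge1+\lfloor t/\ell_0\rfloor$. Then $\tau_{H-1}$ exceeds the number of rounds, so it is infinite. ∎

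Now set

$$H=32T\ell+1,\qquad\theta=\frac1{3H\ell},\qquad Q=\frac{32T}\theta,$$

and let $N$ be the least power of two with $N\ge16HQ$. Thus $N=O(T^3\ell^3)$.

**Lemma 7.** There is an absolute constant $c_2>0$ with the following property. Let $d=PH\ell$ for an integer $P\ge1$, and suppose that $4Nd\le m$. The conclusion of Theorem 3 holds whenever $\mu\le\gamma/R^2$ and

$$\gamma\le\frac{c_2w_d}{\ell^5}\min\Big\{\frac{dL_hR^2}{T^3},\frac{\sqrt d\,B_hR}T\Big\}. \tag{18}$$

*Proof. Step 1: the instance.* For each node $(t,v)$ with $t<H$ and each copy $p=1:P$, draw *shares* $\xi_{t,v,p,1},\dots,\xi_{t,v,p,\ell}\in\{\pm1\}$. They are uniform subject to having product $\beta_{t,v}$, and different copies are independent given $\beta$.

Introduce variables $s_{t,v,p,i,a}\ge0$ for $1\le i<\ell$ and $a=\pm1$. For each $(t,p,i)$, require $\sum_{v,a}s_{t,v,p,i,a}\le1$. These variables enter $z$ multiplied by $R_2=R/(2\sqrt d)$. On the resulting set $\mathcal Y$, we have $z\ge0$ and $\|z\|^2\le HR_1^2+dR_2^2=R^2/2$. Its diameter is therefore at most $R$.

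Fix $(t,v,p)$ and omit these subscripts from $s$ and $\xi$. Use the conventions

$$s_{0,+1}=x_{t,v},\qquad s_{0,-1}=0,\qquad s_{\ell,a}=x_{t+1,v\cdot a}.$$

For $i=1:\ell$ and $a,a'\in\{\pm1\}$, impose

$$\kappa\big[s_{i-1,a}-s_{i,a'}-x_{t,v}+\mathbf1\{aa'=\xi_i\}\,\psi(x_{t,v})\big]\le0, \tag{19}$$

where

$$\kappa=\min\Big\{\frac{L_hR^2}{12H^2\ell},\frac{B_hR}{6\sqrt d}\Big\}.$$

There are $4Nd$ such constraints. Set the remaining ones to $-1$. Every constraint is convex in $z$, has smoothness constant at most $\kappa/(\theta R_1^2)\le L_h$, and has gradient norm at most $3\kappa/R_2\le B_h$.

*Step 2: the solution and its multiplier.* Call $x_{t,v_t}$ the *path variable at position $t\ell$*. In each copy at node $(t,v_t)$, call $s_{i,\xi_1\cdots\xi_i}$ a *path variable at position $t\ell+i$*. Define $z^\circ$ by giving each path variable at position $o$ the value $1-3\theta o/2\in[1/2,1]$, and all other variables the value zero.

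This point is feasible. At a node off the path, the bracket in (19) equals $-s_{i,a'}\le0$. At a node on the path, $\psi(x_{t,v})=x_{t,v}-3\theta/2$, and there are three cases.

- If $aa'\ne\xi_i$, the constraint holds because $s_{i-1,a}\le x_{t,v}$.
- If $aa'=\xi_i$ and $s_{i-1,a}$ is not a path variable, the bracket is at most $-3\theta/2$.
- Otherwise the constraint joins two consecutive path variables and holds with equality.

There are exactly $d$ constraints of the third kind, with $P$ of them entering each position. In the unscaled variables, each has partial derivative $\kappa$ at its earlier variable (unless that is the constant $x_{0,v_0}$), $-\kappa$ at its later variable, and zero elsewhere.

Let $\pi_o\ge0$ be the sum of the partial derivatives of $F$ at $z^\circ$ with respect to the unscaled path variables at position $o$. Then $\sum_o\pi_o\le\gamma+\mu R^2/2\le2\gamma$. Give each of the $P$ constraints entering position $o$ the multiplier

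$$\frac1{P\kappa}\sum_{o'\ge o}\pi_{o'},$$

and give all other constraints multiplier zero.

By symmetry among the copies, the partial derivatives of the Lagrangian vanish at the path variables. They are nonnegative at all other variables, which equal zero. Thus $z^\circ$ satisfies the KKT conditions.

At most $d$ multipliers are nonzero, and each is at most $2\gamma H\ell/(d\kappa)$. Since $H\le33T\ell$, condition (18) makes this at most $w_d$ if $c_2$ is small.

The norm of $z^\circ$ does not depend on the bits or the shares. By (17), flipping $\beta_{H-1,v_{H-1}}$ therefore changes $F^*$ by exactly $\gamma/2$.

*Step 3: the information obtained.* Say that a call *exposes* node $(t,v)$ if its point has $x_{t,v}>\theta$. It *uncovers* a share if it exposes the share's node and draws one of the four constraints containing that share. The answer to a call depends only on the point, the index and the share it uncovers, if any.

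Generate the shares when they are first uncovered. In each copy, the first $\ell-1$ are fresh uniform signs, independent of $\beta$. Only the last requires $\beta_{t,v}$.

Let $m_0=\lfloor m/16\rfloor\ge m/32$. Exposure is decided before the index is drawn, so the indices at successive calls exposing a given node are independent and uniform. The probability that all shares of a given copy are uncovered within the first $2m_0$ such calls is at most

$$(2m_0)^\ell(4/m)^\ell\le2^{-\ell}\le\frac1{16m}.$$

There are at most $m$ copies. With probability at least $15/16$, this happens for none of them.

Now simulate the method in blocks of $m_0$ calls. Before each block, read the bit of every node that has been exposed at least $m_0$ times. Halt if an answer requires an unread bit. A halt means that a copy was completely uncovered within the first $2m_0$ exposures of its node, so it has probability at most $1/16$.

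There are at most $32T$ blocks. Each call exposes at most $1/\theta$ nodes of a level, so at most $mT/(\theta m_0)\le Q$ bits are read in each level. Since $N\le m$, we have $\ell_0\le\ell$, and Lemma 6 applies. The bit $\beta_{H-1,v_{H-1}}$ is read with probability at most $1/16$.

Hence, with probability at least $7/8$, the simulation is exact and never reads this bit. Flip the bit while keeping the other bits, the method's randomness, the indices and the fresh signs fixed. This preserves the event and the output, and is the required involution. ∎

### 6.3. Proof of Theorem 3 and consequences

*Proof of Theorem 3.* Put $A=L_hR^2/T^3$, $B=B_hR/T$ and

$$W=\max_d\,w_d\min\{Ad,B\sqrt d\},$$

and let $d_*$ attain the maximum. Split $w$ at the index $(B/A)^2$, as in Holmstedt's formula [8]. Up to that index we have $w_j\le W/(Aj)$, and beyond it we have $w_j\le W/(B\sqrt j)$. Since $\sum_{j\le m}1/j\le\ell$,

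$$E_T(w)\le w_1AT+2\ell W.$$

If $W\le33\ell^2w_1AT$, then $E_T(w)\le67\ell^3w_1L_hR^2/T^2$, and Lemma 5 applies for small $c$.

Otherwise $d_*>33T\ell^2\ge H\ell$ and $E_T(w)\le3\ell W$. Let $d$ be the largest multiple of $H\ell$ not exceeding $d_*$. Then $d\ge d_*/2$ and $w_d\ge w_{d_*}$, so

$$w_d\min\{Ad,B\sqrt d\}\ge\frac W2\ge\frac{E_T(w)}{6\ell}.$$

The sparsity assumption gives $4Nd\le m$ for large $C$. Lemma 7 then applies for small $c$. ∎

Under the hypotheses of Theorem 3, suppose that $L_f\le mL_h\|w\|_\infty$ and that $T$ exceeds a polylogarithmic threshold. Theorems 1 and 3 then show that the minimax objective error after $mT$ calls, over problems whose multiplier has profile at most $w$, is $E_T(w)$ up to logarithms. In the hard instances, the dimension and the ratio $B_FR/\gamma$ are polynomial in $m$ and $T$, so the logarithms conceal no large quantity.

For strongly convex objectives, apply Theorem 3 with $R=R_\varepsilon$ and $\gamma=32\varepsilon$. Under its hypotheses, accuracy $\varepsilon$ is impossible when $E_T(w;R_\varepsilon)\ge32\varepsilon\ell^6/c$. Thus the dependence on $\lambda^*$ in (16) is also optimal up to logarithms.

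**Corollary 2.** Let $L_f=L_h=B_h=R=1$, $1\le q\le2$ and $m\ge CT^7\ell^3$, and let $T$ exceed a polylogarithmic threshold. Over problems with $\|\lambda^*\|_q\le1$, the minimax objective error after $mT$ uniform calls is

$$\tilde\Theta\big(T^{-\min\{2,\,4/q-1\}}\big).$$

*Proof.* Put the largest $d=T^4$ entries of $\lambda^*$ in $w'$. Then $\|w'\|_1\le d^{1-1/q}$ and $\|w''\|\le d^{1/2-1/q}$. Hence $E_T(\lambda^*)\le T^{-2}+2T^{1-4/q}$, and Theorem 1 gives the upper bound.

For the lower bound, apply Theorem 3 to two profiles. The first is $w=e_1$, for which $E_T(w)\ge T^{-2}$. The second has $d$ entries equal to $d^{-1/q}$. For this profile, $\|w''\|\ge\|w''\|_1/T^2$ in every splitting, so $E_T(w)\ge\|w\|_1/T^3=T^{1-4/q}$. ∎

## 7. Conclusions

Under uniform constraint sampling, the cost of solving (1) is governed by the mixed norm (2) of the optimal multiplier. A quadratic penalty handles the many small multipliers, and an exponential penalty handles the larger ones. AQEP attains the best division between them without knowing it and without any assumption on dual iterates.

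The matching lower bound requires high dimension, sufficiently many zero multipliers, and an index drawn after the query point is chosen. We do not determine the optimal rate for dense multipliers or for the weighted oracle. Nor do we settle the question in [16] about the dual iterates of SGDPA itself. It also remains open whether (2) can be attained with the arithmetic cost per step of SGDPA.
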